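# Three Speeds Suffice: Tight Hardness for the Drone Delivery Problem on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivery fleets often combine a few vehicle types that differ in speed and in where they may operate. The *Drone Delivery Problem with respect to time* (DDT) asks how fast such agents can relay one package through a graph. For selectable starting positions, Bartlmae, Hene, Könen and Röglin [ISAAC 2025] showed that DDT on a path is NP-hard to approximate within any polynomial-time computable factor $a(n)$. Their reduction needs an unbounded number of speeds, and they left open both the case of a fixed number of speeds above two and strong NP-hardness.

We prove the same inapproximability with only three speeds. This is best possible unless P = NP, because two speeds are tractable. With three speeds we also obtain strong NP-hardness, for both selectable and fixed starting positions.

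Our remaining results concern selectable positions. Under the Strong Exponential Time Hypothesis, three-speed path instances cannot be $a(n)$-approximated in time $(2-\varepsilon)^w$ times a polynomial, where $w$ is the treewidth of the agents' intersection graph. This matches the known exact algorithm. On paths with unit edge lengths, approximation within $n^{1/2-\delta}$ is NP-hard, whereas ratio $O(\sqrt n)$ is achievable. On general graphs, $a(n)$-approximation is W[1]-hard in $w$, already for two speeds.

## 1 Introduction

A parcel may change carrier several times on its way to a customer. Licenses and terrain confine each carrier to a region, so a planner must decide who covers which part of the trip. Erlebach, Luo and Spieksma [6] modeled this task by agents that move in prescribed subgraphs and hand over a package at shared vertices. Minimizing the arrival time is the *Drone Delivery Problem with respect to time* (DDT). The starting positions of the agents are either selectable (DDT-SP) or fixed (DDT-FP).

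DDT-SP is inapproximable even when the network is a path [2]. However, the known hard instances use more and more speeds as they grow, while even a large fleet usually consists of few vehicle types. In this work we show that three types already cause the full hardness.

**Related Work.** Erlebach et al. [6] proved that DDT-SP admits no finite approximation ratio on general graphs unless P = NP, and that DDT-FP is NP-hard on paths. Bartlmae, Hene and Luo [3] obtained the latter result with two speeds, by a reduction from the weakly NP-hard Partition problem. They also proved $O(n^{1-\varepsilon})$-inapproximability of DDT-SP on unit grids with two speeds. Throughout, $n$ is the number of vertices and $k$ the number of agents.

Luo et al. [9] introduced the subinterval cover problem, which captures DDT-SP on a path, and gave a polynomial-time algorithm for two speeds. The account in [2] states this result for fixed positions, which in view of [3] appears to be a slip. We therefore include a proof for selectable positions in Appendix A.

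The closest work is by Bartlmae, Hene, Könen and Röglin [2]. They proved that DDT-SP on a path is NP-hard to approximate within any polynomial-time computable factor. To encode a partition into $\kappa$ classes, they use $2\kappa+1$ speeds, the largest of which is exponential in $\kappa$. They also gave an $O(2^w w^2k)$-time algorithm for paths and an $f(\Delta,w)\cdot\mathrm{poly}(n,k)$-time algorithm for general graphs. Here $w$ and $\Delta$ are the treewidth and maximum degree of the intersection multigraph of the agents. Their concluding section asks about a fixed number of speeds above two, strong NP-hardness of both variants, better parameter dependence, and W-hardness.

**Our Results.** Below, $a:\mathbb N\to\mathbb Q_{\ge1}$ is any function computable in time polynomial in $n$, for example $2^{n^{10}}$. In Section 3.1 we strengthen Theorem 1 of [2].

**Theorem 1.** *DDT-SP on a path is NP-hard to approximate within $a(n)$, even if the agents have only three distinct speeds. Moreover, DDT-SP and DDT-FP on a path with three speeds are strongly NP-hard.*

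The three speeds are $1$, $M$ and $M^2$, where $M$ depends on the instance. Together with the two-speed algorithm, the theorem classifies DDT-SP on paths for every bound on the number of speeds.

In Section 3.2 we extend the inapproximability to exponential running times under the Strong Exponential Time Hypothesis (SETH). It follows that the base $2$ in the path algorithm of [2] is optimal under SETH.

**Theorem 2.** *Assume SETH and let $0<\varepsilon<1$. No algorithm approximates DDT-SP on a path with three speeds within $a(n)$ in time $(2-\varepsilon)^w\cdot|I|^{O(1)}$, where $|I|$ is the input length.*

In Section 3.3 we determine the approximation exponent on unweighted paths. The upper bound is a simple consequence of the two-speed algorithm, and our contribution is the matching lower bound.

**Theorem 3.** *For every fixed $0<\delta<1/2$, DDT-SP on a path with unit edge lengths and three speeds is NP-hard to approximate within $n^{1/2-\delta}$. On such paths, a $(2\sqrt n+1)$-approximation can be computed in polynomial time for any number of speeds.*

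Finally, Section 4 shows that $\Delta$ cannot be dropped from the general-graph algorithm of [2] unless FPT = W[1].

**Theorem 4.** *Unless FPT = W[1], no algorithm approximates DDT-SP on general graphs with two speeds within $a(n)$ in time $f(w)\cdot|I|^{O(1)}$ for a computable function $f$.*

We borrow several ideas. The blocks defined in Section 3 are essentially the critical positions of [2], and nested movement areas appear in [2, 3]. Elffers and de Weerdt [5] used two nested families of time windows to prove hardness of scheduling with two job lengths. Repeating a construction until a monotonically changing state stabilizes is a technique of Lokshtanov, Marx and Saurabh [8]. The new step is to pass a whole truth assignment back and forth between two speed classes in such a way that it can be altered only polynomially often.

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$.

**Setting.** An instance consists of an undirected graph $G$ with edge lengths, distinct vertices $s$ and $t$, and a set of agents. Each agent has a positive speed and a *movement area*, which is a connected subgraph of $G$. An agent of speed $v$ crosses an edge of length $\ell$ in its area in time $\ell/v$. The package moves only when it is carried, and it can be handed over at a vertex without delay. We denote by $\mathrm{OPT}$ the least time in which it can be brought from $s$ to $t$. In DDT-SP the schedule chooses a starting vertex for each agent within its area. In DDT-FP these vertices are given.

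**Useful Properties.** Some optimal schedule lets each agent carry the package at most once [6]. For DDT-SP on a path, it therefore suffices to partition the $s$–$t$ path into segments and to give each segment to a different agent whose area contains it [2, 9]. The delivery time is then the sum of the travel times of the segments.

**Intersection Graph.** The intersection graph has the agents as vertices, and two agents are adjacent if their areas share a vertex. Its treewidth is $w$. The parallel edges used in [2] do not affect $w$. If $G$ is a path, the intersection graph is an interval graph, so $w+1$ is the largest number of areas containing a common vertex.

**Complexity Assumption.** We use SETH [7] only through the following consequence. There is no constant $c<2$ such that CNF-SAT with $N$ variables and $m$ clauses can be solved in time $c^N(N+m)^{O(1)}$.

## 3 Drone Delivery on Path Graphs

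Both of our reductions for paths pass through the following problem.

**Definition 5 (Block Cover).** An instance consists of a sequence of *blocks*, each with a positive integer *size* given in unary, and a set of agents. Each agent is *slow* or *medium* and has a *window*, which is a nonempty set of consecutive blocks. Every block lies in some window.

A *cover* assigns each agent to at most one block of its window, so that every block receives either a medium agent or at least as many slow agents as its size. The *thickness* is the largest number of windows containing a common block.

We write $[X,Y]$ for the window consisting of the blocks $X$ and $Y$ and all blocks between them. By discarding unnecessary assignments, we may assume that every block receives either exactly one medium agent and nothing else, or exactly as many slow agents as its size. In the first case the block is *taken*.

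**Lemma 6.** *Consider a Block Cover instance of thickness $\sigma$, let $n_0$ be twice its total block size, and let $M\ge2$ be an integer. In polynomial time one can construct a DDT-SP instance on a path with $n_0$ vertices, with speeds and edge lengths in $\{1,M,M^2\}$, and with $w\le\sigma$, such that:*

1. *If a cover exists, then $\mathrm{OPT}\le n_0-1$.*
2. *If no cover exists, the package needs time at least $M$ to get from $s$ to $t$, wherever the agents start.*

*Both statements remain true if all edges are subdivided into unit edges.*

*Proof.* Represent a block of size $p$ by $p$ edges of length $1$, called *gaps*, with an edge of length $M$ between consecutive gaps. Join consecutive blocks by an edge of length $M^2$, and let $s$ and $t$ be the ends of the resulting path.

Slow agents get speed $1$ and medium agents get speed $M$. The area of each is the subpath spanned by its window. Every edge that is not a gap is the area of its own *fast* agent of speed $M^2$. Each vertex belongs to one block and to at most one fast area, so $w\le\sigma$.

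Suppose a cover exists. A medium agent carries the package across each taken block. In every other block, the assigned slow agents cross one gap each. Fast agents cross the remaining edges. Every agent makes at most one trip and starts where that trip begins. Each of the $n_0-1$ edges takes time at most $1$.

Conversely, suppose the package gets from $s$ to $t$ in a period shorter than $M$. Distinct gaps are at distance at least $M$, so a slow agent crosses at most one gap in this period. Gaps of distinct blocks are at distance at least $M^2$, so a medium agent crosses gaps of at most one block. Fast agents cannot cross gaps. Assign each agent to the block in which it crosses a gap, if there is one. Every gap is crossed, so this is a cover.

Subdividing edges affects neither argument. ∎

**Corollary 7.** *For $M=n_0\lceil a(n_0)\rceil$, an $a(n)$-approximation algorithm run on the unsubdivided instance returns a delivery time below $M$ if and only if a cover exists.*

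### 3.1 Inapproximability

We give an overview before the details. The blocks are arranged in *rounds*, each of which stores a truth assignment and tests one clause. Nested slow windows carry the assignment from the left half of a round to its right half. Nested medium windows carry it on to the next round.

An agent with an outer window can also serve inner blocks, so a cover may alter the assignment along the way. We choose the block sizes so that every alteration raises a polynomially bounded potential. After sufficiently many rounds, some assignment has passed all tests unchanged.

Let $\varphi$ be a 3-SAT formula with variables $x_1,\dots,x_N$ and $m$ clauses, each on three distinct variables. Put
$$Q=\sum_{i=1}^N(i+1),\qquad K=m(Q+1).$$
We place rounds $1,\dots,K$ from left to right and assign the clauses to them cyclically.

**Rounds.** Round $r$, with clause $C$, consists of the blocks
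$$L_1^r,\dots,L_N^r,\;R_N^r,\dots,R_1^r$$
in this order. The size of $L_i^r$ is $3i+1$ if $\neg x_i\in C$, and $3i$ otherwise. The size of $R_i^r$ is $3i+1$ if $x_i\in C$, and $3i$ otherwise.

**Agents.** We create the following agents.

- For each $r\in[K]$ and $i\in[N]$, there are $3i$ slow agents with window $[L_i^r,R_i^r]$.
- For each $r\in[K]$, there are two *spare* slow agents with window $[L_1^r,R_1^r]$.
- For each $r<K$ and $i\in[N]$, there is one medium agent with window $[R_i^r,L_i^{r+1}]$.
- For each $i\in[N]$, there is one medium agent with window $\{L_i^1\}$ and one with window $\{R_i^K\}$.

**Lemma 8.** *This instance has a cover if and only if $\varphi$ is satisfiable.*

*Proof.* For an assignment $z\in\{0,1\}^N$ and a round $r$, consider the blocks $L_i^r$ with $z_i=1$ and the blocks $R_i^r$ with $z_i=0$. Their total size is
$$\sum_{i=1}^N3i+f_r(z),\tag{1}$$
where $f_r(z)$ is the number of literals in the clause of round $r$ that are false under $z$.

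($\Leftarrow$) Let $z$ satisfy $\varphi$. If $z_i=1$, the medium agents of index $i$ take all blocks $R_i^r$. Otherwise they take all blocks $L_i^r$. In each round, the $3i$ slow agents of index $i$ go to the other block of index $i$. Then $f_r(z)\le2$ slow agents are still missing in round $r$, and the spare agents fill in.

($\Rightarrow$) Fix a cover and define $\alpha^r,\beta^r\in\{0,1\}^N$ by
$$\alpha_i^r=1\iff L_i^r\text{ is not taken},\qquad\beta_i^r=1\iff R_i^r\text{ is taken}.$$
Let $\Phi(z)=\sum_i(i+1)z_i$. We claim that every change in the sequence $\alpha^1,\beta^1,\dots,\alpha^K,\beta^K$ strictly increases $\Phi$.

First consider the step from $\alpha^r$ to $\beta^r$, and fix $j\in[N]$. The only slow agents that reach a block $L_i^r$ or $R_i^r$ with $i\le j$ are those of round $r$ that have index at most $j$ or are spare. Hence
$$\sum_{i\le j}3i\,(\alpha_i^r+1-\beta_i^r)\le\sum_{i\le j}3i+2.$$
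Thus the integer $A_j=\sum_{i\le j}i(\beta_i^r-\alpha_i^r)$ is at least $-2/3$, and so $A_j\ge0$. With $A_0=0$, summation by parts gives
$$\Phi(\beta^r)-\Phi(\alpha^r)=\sum_{i=1}^N\Big(1+\frac1i\Big)(A_i-A_{i-1})=\sum_{j=1}^{N-1}\frac{A_j}{j(j+1)}+\Big(1+\frac1N\Big)A_N.$$
This is positive unless all $A_j$ vanish, in which case $\alpha^r=\beta^r$.

Now consider the step from $\beta^r$ to $\alpha^{r+1}$. Only $N-j+1$ medium agents reach any of the blocks $R_i^r$ and $L_i^{r+1}$ with $i\ge j$. Hence
$$\sum_{i\ge j}(\beta_i^r+1-\alpha_i^{r+1})\le N-j+1,$$
which says that $A'_j=\sum_{i\ge j}(\alpha_i^{r+1}-\beta_i^r)\ge0$. Therefore
$$\Phi(\alpha^{r+1})-\Phi(\beta^r)=A'_1+\sum_{j=1}^NA'_j$$
is positive unless $\alpha^{r+1}=\beta^r$. This proves the claim.

Since $\Phi$ takes values in $\{0,\dots,Q\}$, the sequence changes at most $Q$ times. Split the rounds into $Q+1$ runs of $m$ consecutive rounds. In one run, all vectors $\alpha^r$ and $\beta^r$ equal the same vector $z$. In each round of this run, the blocks that are not taken have total size (1), and only $\sum_i3i+2$ slow agents reach them. So $f_r(z)\le2$. The run contains every clause, and hence $z$ satisfies $\varphi$. ∎

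**Theorem 1 (restated).** *DDT-SP on a path is NP-hard to approximate within $a(n)$, even if the agents have only three distinct speeds. Moreover, DDT-SP and DDT-FP on a path with three speeds are strongly NP-hard.*

*Proof.* The total block size and the number of agents are $O(mN^4)$. The first statement thus follows from Lemma 8 and Corollary 7. For $M=n_0$ all numbers are polynomially bounded integers, which gives strong NP-hardness of DDT-SP.

For DDT-FP we add an initial delay, as in [3] and in the appendix of [2]. Keep $M=n_0$ and let $\Lambda$ be the total length of the path. Attach a new source to $s$ by an edge of length $\Lambda$. This edge is the area of a new agent of speed $1$, which starts at the new source. Every other agent starts at the left end of its area.

The package cannot reach $s$ before time $\Lambda$, and by then each agent can reach any vertex of its area. By Lemma 6, delivery by time $\Lambda+n_0-1$ is possible if and only if a cover exists. ∎

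### 3.2 A Tight Parameterized Lower Bound

The preceding construction has thickness $\Theta(N^2)$. For Theorem 2 we need thickness close to $N$, so each variable must be carried by a single agent. We therefore handle the variables in groups of constant size. A gadget receives the values of one group from agents of one speed class and passes them to agents of the other class. All large supplies of slow agents are confined to single gadgets.

Fix an integer $d\ge1$ and define the constants
$$D=d+2,\qquad W=\sum_{i=1}^d2^i,\qquad\Omega=D\,2^{d+1},\qquad B=2D^3\Omega.$$
For $Z\subseteq[d]$ let $\operatorname{val}(Z)=\sum_{i\in Z}2^i$. This is an injective map into $\{0,\dots,W\}$.

Let $\varphi$ be a CNF formula with $N=\gamma d$ variables and $m$ clauses, none of which contains a variable twice. Split the variables into $\gamma$ groups of size $d$. The construction also depends on a vector $h\in\{0,\dots,d\}^\gamma$, where $h_g$ is a guess for the number of true variables in group $g$.

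**Gadgets.** We place $K=2m(\gamma W+1)$ rounds from left to right and assign the clauses to them cyclically. An odd round $r$ consists of the gadgets $\Gamma_{r,1},\dots,\Gamma_{r,\gamma}$ in this order. Each of them consists of the blocks
$$P_d,\dots,P_1,\quad S_1,\dots,S_d,\quad T_1,T_2,\quad H_1,\dots,H_d,\quad T'_2,T'_1.$$
The blocks $T_1,T_2$ are omitted in $\Gamma_{r,1}$, and $T'_2,T'_1$ are omitted in $\Gamma_{r,\gamma}$. An even round is the mirror image: both the order of the gadgets and the order within each gadget are reversed.

The blocks $P_i$ are the *ports*, and the other blocks form the *core*. We call both $T_i$ and $T'_i$ *$T$-blocks*. In odd rounds the $H_i$ are the *input blocks* and the $S_i$ are the *output blocks*. In even rounds these roles are exchanged.

Each gadget $\Gamma_{r,g}$ has a *quota* $q=(q_H,q_T,q_S)$. Here $q_T\le2$ is the number of its neighboring gadgets within the round, and
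$$(q_H,q_S)=\begin{cases}(h_g,\,d-h_g)&\text{if $r$ is odd,}\\(d-h_g,\,h_g)&\text{if $r$ is even.}\end{cases}$$

**Block Sizes.** Consider $\Gamma_{r,g}$ and the clause of round $r$. Let $c_i$ be $1$, $-1$ or $0$ according to whether the $i$-th variable of group $g$ occurs in the clause positively, negatively or not at all. Let $\nu$ be the number of indices with $c_i=-1$. If $X\subseteq[d]$ indexes the true variables of the group, then the group contributes
$$\tau_{r,g}(X)=\nu+\sum_{i\in X}c_i\in\{0,\dots,d\}$$
true literals to the clause.

Ports have size $1$. The size of a core block is the sum of its *base* and its *bonus*.

- The base is $B$ for $S$-blocks, $B^2$ for $T$-blocks and $B^3$ for $H$-blocks.
- The bonus is $D2^i+c_i$ for the $i$-th input block and $D2^i$ for the $i$-th output block. It is $1$ for $T_2,T'_2$ and $0$ for $T_1,T'_1$.

All bonuses lie between $0$ and $\Omega$. The *threshold* of the gadget is $\theta=DW+1-\nu\le\Omega$.

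**Agents.** Three kinds of *links* connect the gadgets.

- *$S$-links (slow).* For odd $r$, each $g$ and each $i\in[d]$, one agent has the window from $P_i$ in $\Gamma_{r,g}$ to $P_i$ in $\Gamma_{r+1,g}$.
- *$H$-links (medium).* For even $r<K$, each $g$ and each $i\in[d]$, one agent has the window from $H_i$ in $\Gamma_{r,g}$ to $H_i$ in $\Gamma_{r+1,g}$. In addition, each gadget of rounds $1$ and $K$ has $q_H$ *terminal* $H$-links, whose window consists of its $H$-blocks.
- *$T$-links (medium).* For each $r$, each $g<\gamma$ and each $i\in\{1,2\}$, one agent has the window from $T'_i$ in $\Gamma_{r,g}$ to $T_i$ in $\Gamma_{r,g+1}$. Such a window contains no $H$-block.

For each kind, the total number of links equals the sum of the corresponding quota entries over all gadgets. Each gadget also has two kinds of local agents.

- *Relays (medium).* For each $i\in[d]$, one agent has window $[P_i,S_i]$.
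- *Pool (slow).* These agents have the core as their window. Their number is the total size of the core minus $q_HB^3+q_TB^2+q_SB+\theta$. Since $q_H+q_S=d$, this number is at least $dB-\Omega>0$.

**Lemma 9.** *For fixed $d$, the instance has polynomial size and thickness at most $N+O_d(1)$.*

*Proof.* There are $K\gamma$ gadgets, and the total size and number of local agents of each are bounded in terms of $d$. A block of $\Gamma_{r,g}$ lies in the windows of at most $gd$ $S$-links, which belong to the groups $1,\dots,g$. It lies in the windows of at most $(\gamma-g+1)d$ $H$-links, which belong to the groups $g,\dots,\gamma$. These bounds sum to $N+d$. Any other window containing the block belongs to a local agent of the gadget or to one of at most four $T$-links. ∎

**Lemma 10.** *If $\varphi$ has a satisfying assignment with exactly $h_g$ true variables in each group $g$, then a cover exists.*

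*Proof.* Let $X_g\subseteq[d]$ index the true variables of group $g$. Send each $S$-link and each non-terminal $H$-link of group $g$ and index $i$ to the right end of its window if $i\in X_g$, and to the left end otherwise. In each gadget, relay $i$ goes to $S_i$ if $P_i$ has received a link, and to $P_i$ otherwise. The terminal links take the blocks $H_i$ with $i\in X_g$ in round $1$, and those with $i\notin X_g$ in round $K$.

All ports are now covered. In every gadget of group $g$, the taken input blocks are indexed by $X_g$ and the taken output blocks by $[d]\setminus X_g$.

In each round $r$, choose $g^*$ with $\tau_{r,g^*}(X_{g^*})\ge1$. For each pair of neighboring gadgets, send the $T$-link of index $2$ to its end block in the gadget farther from $\Gamma_{r,g^*}$. Send the $T$-link of index $1$ to its end block in the other gadget. Every gadget then has $q_T$ taken $T$-blocks. If $b_g$ is the number of taken blocks among $T_2,T'_2$ in $\Gamma_{r,g}$, then $b_g\ge1$ for all $g\ne g^*$.

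The taken core blocks of $\Gamma_{r,g}$ thus have total base $q_HB^3+q_TB^2+q_SB$ and total bonus
$$DW+\tau_{r,g}(X_g)-\nu+b_g\ge\theta.$$
So the pool suffices to cover the rest of the core. ∎

For the converse, we first show that a cover cannot trade one kind of link for another.

**Lemma 11.** *In every cover, all links are assigned, and each gadget receives exactly $q_H$, $q_T$ and $q_S$ links of the three kinds. Moreover, $H$-links go only to $H$-blocks, $T$-links only to $T$-blocks, and $S$-links only to ports.*

*Proof.* Fix a gadget, and let $z=(z_H,z_T,z_S)$ count the links assigned to its blocks. The core blocks that are not taken are covered by the pool and by $S$-links. By the choice of the pool size,
$$(\text{total size of taken core blocks})+(\text{number of $S$-links in the core})\ge q_HB^3+q_TB^2+q_SB+\theta.\tag{2}$$

Give $H$-links *rank* $B^3$, $T$-links rank $B^2$, and $S$-links and relays rank $B$. For a link or relay assigned in this gadget, define its *yield* as the base of its block if it is a medium agent in the core, and as $0$ otherwise. No yield exceeds the rank, because $T$-links reach no $H$-block and relays reach only ports and $S$-blocks.

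There are $d$ relays. Each of the $d$ ports receives a link or relay, which has yield $0$ and rank at least $B$. Hence the total yield equals
$$z_HB^3+z_TB^2+z_SB-\lambda B$$
for some integer $\lambda\ge0$. If $\lambda=0$, then every port receives an agent of rank $B$, and every link or relay in the core has yield equal to its rank. So $\lambda=0$ implies the last sentence of the lemma for this gadget.

Let $\pi(z)=D^2z_H+Dz_T+z_S$. We claim that
$$\pi(z)\le\pi(q)\quad\text{implies}\quad z=q\text{ and }\lambda=0.\tag{3}$$
Assume $\pi(z)\le\pi(q)$. All entries of $q$ are below $D$, so $\pi(z)<D^3$. Thus fewer than $2D^3$ links and relays are assigned in the gadget. Each contributes at most its yield plus $\Omega$ to the left side of (2), which is therefore smaller than the total yield plus $B$. The total yield is a multiple of $B$ and $\theta\ge0$, so (2) gives
$$z_HB^2+z_TB+z_S-\lambda\ge q_HB^2+q_TB+q_S.$$
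All entries of $z$ and $q$ are below $B$, so $z$ is lexicographically at least $q$. If it were strictly larger, then $q_T,q_S<D$ would give $\pi(z)>\pi(q)$. Hence $z=q$, and the last inequality forces $\lambda=0$. This proves (3).

By (3), every gadget satisfies $\pi(z)\ge\pi(q)$. On the other hand, the number of links of each kind equals the sum of the quotas for that kind. So the sum of $\pi(z)$ over all gadgets is at most the sum of $\pi(q)$. Equality must hold in every gadget, and (3) gives $z=q$ and $\lambda=0$ everywhere. In particular, all links are assigned. ∎

Fix a cover. Let $X_{r,g}\subseteq[d]$ and $Y_{r,g}\subseteq[d]$ index the taken input and output blocks of $\Gamma_{r,g}$. Let $b_{r,g}$ be the number of its taken blocks among $T_2,T'_2$. By the preceding proof, the taken core blocks have total base exactly $q_HB^3+q_TB^2+q_SB$, and no $S$-link is in the core. So (2) says that their total bonus is at least $\theta$, that is,
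$$D\big(\operatorname{val}(X_{r,g})+\operatorname{val}(Y_{r,g})-W\big)+\tau_{r,g}(X_{r,g})+b_{r,g}\ge1.\tag{4}$$

**Lemma 12.** *For all $r<K$ and all $g$, we have $\operatorname{val}(Y_{r,g})+\operatorname{val}(X_{r+1,g})\le W$.*

*Proof.* Fix $r$ and call $\{\Gamma_{r,g},\Gamma_{r+1,g}\}$ *pair $g$*. Its two gadgets are joined by $d$ links, which are $S$-links if $r$ is odd and $H$-links if $r$ is even. Their quotas for this kind sum to $d$.

We first show that the links of this kind received by a pair are exactly its own. For odd $r$, the windows of the links of pair $g$ meet only the pairs $g'\ge g$. By downward induction on $g$, the quotas of the pairs $g'>g$ are exhausted by their own links. By Lemma 11, all $d$ links of pair $g$ then go to pair $g$ and exhaust its quota. For even $r$, the windows meet only the pairs $g'\le g$, and upward induction applies.

Next, fix $j\in[d]$ and let $J=\{j,\dots,d\}$. We claim that
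$$|Y_{r,g}\cap J|+|X_{r+1,g}\cap J|\le|J|.\tag{5}$$

If $r$ is even, the left side counts taken $H$-blocks of the pair with index in $J$. Only the $|J|$ links of the pair with index in $J$ can take them.

If $r$ is odd, the left side counts taken $S$-blocks with index in $J$. By Lemma 11, each of them needs a relay with index in $J$. Each of the $2|J|$ ports with index in $J$ needs such a relay or a link of the pair with index in $J$. There are $3|J|$ of these relays and links in total, so at most $|J|$ remain for the $S$-blocks. This proves (5).

Multiply (5) by $2$ for $j=1$ and by $2^{j-1}$ for $j\ge2$, and add. The multipliers for $j\le i$ sum to $2^i$, which gives the lemma. ∎

**Lemma 13.** *If a cover exists, then $\varphi$ is satisfiable.*

*Proof.* We have $\tau_{r,g}(X_{r,g})+b_{r,g}\le d+2=D$, so (4) implies $\operatorname{val}(X_{r,g})+\operatorname{val}(Y_{r,g})\ge W$. With Lemma 12 this gives, for $r<K$,
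$$\operatorname{val}(X_{r+1,g})\le W-\operatorname{val}(Y_{r,g})\le\operatorname{val}(X_{r,g}).\tag{6}$$
Hence, for each $g$, the set $X_{r,g}$ changes at most $W$ times as $r$ grows.

Call $r<K$ *stable* if $X_{r+1,g}=X_{r,g}$ for all $g$. At most $\gamma W$ indices are not stable, and $K-1\ge m(\gamma W+1)$. So there are $m$ consecutive stable rounds. Their input sets all describe the same truth assignment.

Let $r$ be one of these rounds. Equality holds in (6), so (4) becomes $\tau_{r,g}(X_{r,g})+b_{r,g}\ge1$ for every $g$. For $g<\gamma$, the block $T'_2$ of $\Gamma_{r,g}$ and the block $T_2$ of $\Gamma_{r,g+1}$ are reached by a single $T$-link, the same for both. By Lemma 11, at most one of them is taken.

Therefore $\sum_gb_{r,g}\le\gamma-1$, and some $g$ has $\tau_{r,g}(X_{r,g})\ge1$. The assignment thus satisfies the clause of round $r$, and the $m$ rounds include every clause. ∎

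**Theorem 2 (restated).** *Assume SETH and let $0<\varepsilon<1$. No algorithm approximates DDT-SP on a path with three speeds within $a(n)$ in time $(2-\varepsilon)^w\cdot|I|^{O(1)}$.*

*Proof.* Suppose such an algorithm exists. Choose a constant $d$ with $c:=(d+1)^{1/d}(2-\varepsilon)<2$. Given a CNF formula, delete tautological clauses and repeated literals, and add fewer than $d$ unused variables so that $d$ divides $N$.

Build the instance above for each of the $(d+1)^{N/d}$ vectors $h$. By Lemmas 10 and 13, the formula is satisfiable if and only if one of these instances has a cover. By Lemmas 6 and 9 and Corollary 7, each of them is decided by one call on a DDT-SP instance of polynomial length with $w\le N+O_d(1)$. The total time is $c^N(N+m)^{O(1)}$, contradicting SETH. ∎

### 3.3 Unit Edge Lengths

**Theorem 3 (restated).** *For every fixed $0<\delta<1/2$, DDT-SP on a path with unit edge lengths and three speeds is NP-hard to approximate within $n^{1/2-\delta}$. On such paths, a $(2\sqrt n+1)$-approximation can be computed in polynomial time for any number of speeds.*

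*Proof.* For the lower bound, apply Lemma 6 with $M=n_0^{\lceil1/\delta\rceil}$ to the instance of Lemma 8, and subdivide all edges. The path has $n\le n_0M^2$ vertices, which is polynomial. Since $M^{2\delta}\ge n_0^2$,
$$n^{1/2-\delta}\le n_0M^{1-2\delta}\le M/n_0.$$
So an $n^{1/2-\delta}$-approximation has delivery time below $M$ exactly when the formula is satisfiable.

For the upper bound, let $\rho=\lceil\sqrt n\,\rceil$. For every speed $v$ in the input, form an instance as follows. Delete the agents slower than $v$, round the speeds in $[v,\rho v)$ down to $v$, and round all higher speeds down to $\rho v$. Solve each of these instances by Proposition 14 and return the best schedule. It is also feasible for the original speeds.

Take an optimal partition into segments for the original instance, and let $v$ be the lowest speed it uses. Then $\mathrm{OPT}\ge1/v$. In the instance for $v$, the segments of agents with original speed below $\rho v$ take total time at most $\rho\cdot\mathrm{OPT}$. The other segments take total time at most $n/(\rho v)\le\sqrt n\cdot\mathrm{OPT}$. The ratio is at most $\rho+\sqrt n\le2\sqrt n+1$. ∎

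## 4 Parameterized Intractability on General Graphs

On general graphs, the separation argument of Lemma 6 yields a short reduction from a known problem. A *transition* at a vertex $v$ of a simple graph $F$ is an unordered pair of distinct edges incident with $v$. Given a set of *permitted* transitions, a simple path is *compatible* if any two consecutive edges on it form a permitted transition. Bellitto, Li, Okrasa, Pilipczuk and Sorge [4, Theorem 4.1] proved that it is W[1]-hard to decide whether two given vertices $x\ne y$ are joined by a compatible path. Their parameter is the vertex-deletion distance of $F$ to a linear forest, so the hardness also holds for the treewidth of $F$.

**Theorem 4 (restated).** *Unless FPT = W[1], no algorithm approximates DDT-SP on general graphs with two speeds within $a(n)$ in time $f(w)\cdot|I|^{O(1)}$ for a computable function $f$.*

*Proof.* Attach pendant edges $e_x$ at $x$ and $e_y$ at $y$, and permit all transitions that involve them. We build a graph $G$ whose number of vertices $n$ does not depend on $M$, and we set $M=n\lceil a(n)\rceil$.

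- For every edge $e$ of $F$, create a vertex $u_e$. Let $s=u_{e_x}$ and $t=u_{e_y}$.
- For every permitted transition $\{e,e'\}$ at a vertex $v$, join $u_e$ to $u_{e'}$ by a new three-edge path with lengths $M,1,M$. Its middle edge is a *gap of $v$*.
- For every edge $e$ of $F$, the star of edges now incident with $u_e$ is the area of an agent of speed $M$.
- For every $v$ that has a gap, add a new vertex and join it to one end of each gap of $v$ by an edge of length $M$. These edges and the gaps of $v$ form the area of an agent of speed $1$.
- To ensure feasibility, join $s$ to $t$ by an edge of length $M$ with its own agent of speed $1$.

Without the last agent, the intersection graph is a subgraph of the graph obtained from $F$ by subdividing each edge once. Hence $w\le\max\{\mathrm{tw}(F),2\}+1$.

A compatible $x$–$y$ path gives a simple $s$–$t$ path in $G$ on which every edge takes time $1$ and every agent makes at most one trip. So $\mathrm{OPT}<n$, and the approximation algorithm returns a time below $M$.

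Conversely, consider a schedule of time below $M$. No agent of speed $1$ crosses an edge of length $M$. So the package uses only star edges and at most one gap of each vertex of $F$. Its route contains a simple $s$–$t$ path, which visits vertices $u_{e_0},\dots,u_{e_r}$ with $e_0=e_x$ and $e_r=e_y$.

Each $\{e_{i-1},e_i\}$ is a permitted transition at some vertex $v_i$, and $v_1,\dots,v_r$ are distinct. It follows that $v_1=x$, $v_r=y$, and $e_i=\{v_i,v_{i+1}\}$ for $0<i<r$. Thus $v_1,\dots,v_r$ is a compatible path. The approximation algorithm would therefore decide a W[1]-hard problem in FPT time. ∎

## 5 Concluding Remarks and Future Work

On a path, the third speed takes DDT-SP from polynomial-time solvability to NP-hardness of approximation within any polynomial-time computable factor. Under SETH, three speeds also rule out improving the base of the known $2^w$ algorithm, even if approximate solutions are accepted.

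For DDT-FP on a path, our strong NP-hardness result uses three speeds, whereas the weak NP-hardness result of [3] needs only two. It remains open whether the two-speed case has a pseudo-polynomial algorithm. It would also be interesting to know whether DDT-SP on a path has an approximation scheme when the ratio between the largest and smallest speed is constant.

## A Two Speeds on a Path

The tractability of two speeds is due to Luo et al. [9]. The proof below is included for completeness and uses a decomposition in the style of Baptiste [1].

**Proposition 14.** *DDT-SP on a path with at most two speeds can be solved in polynomial time.*

*Proof.* Restrict the instance to the $s$–$t$ path and number its vertices $0,\dots,n-1$. Call the agents of the highest speed *fast* and the others *slow*.

We may allow a fast agent to receive several segments. Indeed, if it has two, it can take everything between them as well. This reduces the number of segments and does not increase the time.

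Number the slow agents so that their areas $[l_j,r_j]$ satisfy $r_1\le r_2\le\cdots$. For $x\le y$ and $\lambda\in\{-1,\dots,n-1\}$, let $E(j,\lambda,x,y)$ be the least time for $[x,y]$ using only fast agents and slow agents $i\le j$ with $l_i>\lambda$. For $j=0$, this is the travel time at the fast speed if every edge of $[x,y]$ lies in a fast area, and $\infty$ otherwise.

If $l_j\le\lambda$, then $E(j,\lambda,x,y)=E(j-1,\lambda,x,y)$. Otherwise we claim that $E(j,\lambda,x,y)$ is the minimum of $E(j-1,\lambda,x,y)$ and all values
$$E(j-1,\lambda,x,x')+d_j(x',y')+E(j-1,x',y',y),$$
where $\max\{x,l_j\}\le x'<y'\le\min\{y,r_j\}$ and $d_j$ is the travel time of agent $j$.

Every finite value of this form is attained by a feasible solution. The slow agents in the left part have $l_i<x'$, and those in the right part have $l_i>x'\ge l_j>\lambda$. So all of them are allowed, and none is used twice.

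Conversely, suppose some optimal solution uses agent $j$. Choose one in which its segment $[x',y']$ starts as far to the right as possible. Suppose a slow agent $i<j$ with $l_i\le x'$ had a later segment. Since $r_i\le r_j$, the two agents could exchange segments at no cost, contradicting our choice. So all slow agents to the right of $y'$ have $l_i>x'$, and the solution decomposes as claimed.

There are $O(kn^3)$ entries, each a minimum of $O(n^2)$ values. The optimum is $E(k',-1,0,n-1)$, where $k'$ is the number of slow agents, and a schedule is recovered by backtracking. ∎
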